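# How Much Can Friend-of-Friend Recommendations Boost Content Spread?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A social network can help content travel by recommending new connections, or by making users more likely to share along existing ones. Recommendations are usually drawn from friends of friends, and each user receives only a few. Existing work optimizes the choice of these recommendations, but does not say how much the best choice can be worth.

In this paper, we study the exchange rate between the two interventions, for the independent cascade model on undirected networks with a common sharing probability $p$. Let each user gain at most $k$ connections to friends of friends. We ask for the least probability $Q$ such that, on every network, raising $p$ to $Q$ spreads content at least as far as any such recommendations. We prove that $Q=1-(1-p)^{2k+1}$ exactly when $k^2p\ge4$, and that $Q\sim\sqrt p$ when $k^2p\to0$. If every recommended pair has at least $m$ mutual friends, then $Q-p\le(k+1)/m$, and we determine the required increase in $-\ln(1-p)$ within a factor of 5 for all $p$, $k$ and $m$. None of these results assumes a bound on degrees. If users three hops apart may be recommended, then no $Q<1$ suffices, even for $k=1$.

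**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory—*network problems*

**General Terms:** Theory

**Keywords:** content spread, recommendation, triadic closure, percolation

## 1. INTRODUCTION

The reach of a photo or an article in a social network depends on who is connected to whom, and on how readily users pass things on. The provider has some control over both. It can suggest new connections, and it can encourage sharing, for example through the ranking of feeds.

Chaoji, Ranu, Rastogi and Bhatt [6] introduced the problem of choosing recommendations so as to maximize content spread. Their formulation imposes two constraints. Each user gains at most $k$ connections, and each connection must be relevant, which in their opening example means that it joins friends of friends (FoF). Their experiments vary both $k$ and the sharing probability $p$. They also find that connecting the pairs with the most mutual friends yields almost no lift.

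This raises a question that precedes the choice of an algorithm. *What increase in the sharing probability is worth as much as $k$ FoF recommendations per user?* The following example shows two different ways in which such recommendations help.

EXAMPLE 1. *Let $p=0.05$ and $k=10$, the default values in [6].*

*First, let users $s$ and $t$ be connected only through a mutual friend. Connecting them directly lets content pass from $s$ to $t$ with probability at least $p$. Without the new edge, a sharing probability $q$ achieves $q^2$. To match this shortcut we need $q\ge\sqrt p\approx0.22$.*

*Next, let two large cliques be joined by a single edge $\{a,b\}$. We can connect $a$ to ten friends of $b$, and $b$ to ten friends of $a$. Content then has 21 chances to cross instead of one. To match this widened bridge we need $q\ge1-0.95^{21}\approx0.659$.* □

A general network has hubs of unbounded degree, and its shortcuts and bridges overlap. One might expect their benefits to compound. We show that they do not compound beyond the sum of the two rates in Example 1. Once $k\ge2/\sqrt p$, no network is worse than the single bridge.

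The best general comparison that we know of is the path replacement argument from percolation theory [4, 15]. It simulates each new arc by two coins of probability $\sqrt p$, placed on a two-hop path. An arc of the original network receives at most $2k$ coins, so

$$q=1-(1-p)(1-\sqrt p)^{2k}\tag{1}$$

suffices. This bound multiplies the two effects. In Example 1 it gives $0.994$, whereas the true rate is $0.659$.

Our contributions are the following. They concern the independent cascade model on undirected networks, with a common sharing probability unless stated otherwise.

- We determine the exchange rate for FoF recommendations exactly when $k^2p\ge4$ (Theorem 5). For all $k$ and $p$, it lies between the maximum and the sum of $\sqrt p$ and $1-(1-p)^{2k+1}$.

- For pairs with at least $m$ mutual friends, we determine the required increase in $-\ln(1-p)$ within a factor of 5 (Theorems 3 and 4). The bound shrinks as $m$ grows, which limits what a common-neighbor heuristic can achieve on any network.

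- We show that two hops is the limit. With one recommendation per user at distance at most three, there is no exchange rate below 1 (Theorem 2).

- We extend the upper bound to user-dependent sharing probabilities and to percolation thresholds (Section 5).

## 2. THE EXCHANGE RATE PROBLEM

The network is a finite simple undirected graph $G=(V,E)$ with $n$ nodes. Each piece of content $c$ starts at a nonempty set $V(c)$ of nodes. We use the *Independent Cascade* (IC) model [11]. Every edge gives two arcs, each arc is *live* independently with probability $p$, and content travels along live arcs. Let $P_{G,p}(S\to T)$ be the probability that some node of $T$ is reached from $S$. The content spread is

$$f(G,p)=\sum_c\sum_{i\in V}P_{G,p}\big(V(c)\to\{i\}\big).$$

Throughout, $k,m\ge1$ are integers and $0<p<1$.

*Definition 1.* **$(k,m)$-Recommendation Set:** *A set $X$ of non-adjacent pairs of nodes such that (1) each node lies in at most $k$ pairs, and (2) the nodes of each pair have at least $m$ common neighbors in $G$. We write $G+X$ for the graph with these pairs added as edges.* □

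*Definition 2.* **Exchange Rate:** *$Q(p,k,m)$ is the least $q\in[0,1]$ such that $f(G+X,p)\le f(G,q)$ for every graph $G$, every placement of content, and every $(k,m)$-recommendation set $X$.* □

The least such $q$ exists. Indeed, $f(G,q)$ is continuous in $q$, and $q=1$ qualifies because $X$ never joins different components.

We call $-\ln(1-x)$ the *hazard* of a probability $x$. Hazards of parallel arcs add. We write

$$\eta=-\ln(1-p),\qquad \eta^*=-\ln(1-Q),\qquad p_m=1-(1-p)^{1/m},$$

and note that $p/m\le p_m\le\eta/m$.

The two constructions of Example 1 extend to every $m$. We use the fact that the live arcs of an $M$-clique are strongly connected with probability at least $1-M^2(1-p^2)^{M-2}$, which tends to 1 as $M\to\infty$. This follows by considering the two-hop paths between each pair.

THEOREM 1. *The exchange rate $Q=Q(p,k,m)$ satisfies*

$$Q\ge1-(1-p)^{1+2k/m}\qquad\text{and}\qquad Q^2\ge p^2+(1-p^2)\,p_m.$$

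PROOF. Take disjoint $M$-cliques $K$ and $K'$, choose $m$-element sets $U\subset K$ and $U'\subset K'$, and join all of $U$ to all of $U'$. Recommend $k$ nodes of $K'\setminus U'$ to each node of $U$, and $k$ nodes of $K\setminus U$ to each node of $U'$, using distinct nodes throughout. Each recommended pair has all of $U'$ or all of $U$ as common neighbors. Place one piece of content on all of $K$. Then

$$f(G,Q)\le M+M\big(1-(1-Q)^{m^2}\big),$$

$$f(G+X,p)\ge M+(1-o(1))M\big(1-(1-p)^{m^2+2mk}\big).$$

Letting $M\to\infty$ gives the first bound.

For the second, join $s$ and $t$ through $m$ common neighbors of degree two, and make $t$ a node of an otherwise new $M$-clique. Place the content at $s$ and recommend $\{s,t\}$. The node $t$ is reached with probability $1-(1-Q^2)^m$ in $G$, and with probability $1-(1-p)(1-p^2)^m$ in $G+X$. Letting $M\to\infty$ gives $1-Q^2\le(1-p^2)(1-p_m)$. □

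The next theorem shows that any upper bound must use the two-hop restriction.

THEOREM 2. *Let $p>0$, $q<1$ and $\epsilon>0$. There is a graph $G$ with one piece of content at a single node, and a matching $X$ of pairs at distance at most three, such that $f(G+X,p)\ge(1-\epsilon)n$ and $f(G,q)\le\epsilon n$.*

PROOF. Arrange $\ell\ge1/(\epsilon(1-q))$ cliques of size $M$ in a row, with one edge between consecutive cliques. Place the content in the first clique. In $G$, the $i$-th clique is entered with probability at most $q^{i-1}$, so $f(G,q)\le M/(1-q)\le\epsilon n$.

Nodes in consecutive cliques are within distance three. For large $M$, we can choose a matching $X$ with $\lfloor M/3\rfloor$ non-adjacent pairs between each two consecutive cliques. As $M\to\infty$, with probability tending to 1, every clique is strongly connected and every clique but the last has a live arc to the next. All nodes are then reached. □

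## 3. A COMPARISON PRINCIPLE FOR CASCADES

An arc $(v,w)$ of $G$ can stand in for new arcs in two roles. It can be the first step of a shortcut from $v$, or the second step of a shortcut into $w$. Path replacement buys a separate coin for every such use. We now develop a comparison in which the uses share one coin.

### 3.1 Exchanging a Single Bundle

A *link* $u\to J$ has a tail $u$, a set $J$ of heads, and a hazard $a\ge0$. It is live with probability $1-e^{-a}$, independently of all other links. When the tail of a live link is reached, so are all of its heads. A link with one head is *ordinary* and is written $u\to v$. Parallel ordinary links can be merged or split, provided that their total hazard is preserved.

A *link network* $\mathcal N$ is a finite collection of links, and $P_{\mathcal N}(S\to T)$ is the probability that some node of $T$ is reached from $S$. Unions of link networks are always disjoint unions. The IC model has one ordinary link of hazard $\eta$ on each arc.

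LEMMA 1. *Let $u\ne v$ be nodes, and let $W$ be a set of other nodes. Consider two bundles of links:*

- *$\mathcal A$ has $u\to v$ with hazard $a_0$, and $u\to\{v,w\}$ with hazard $\lambda$ for each $w\in W$.*
- *$\mathcal B$ has $u\to v$ with hazard $a$, and $v\to w$ with hazard $\gamma$ for each $w\in W$.*

*Suppose that $\gamma\ge\lambda$ and $a\ge L$, where $L=a_0+\lambda|W|$. Let $\mathcal R$ be a link network and let $S,T$ be sets of nodes. Then*

$$P_{\mathcal R\cup\mathcal A}(S\to T)\le P_{\mathcal R\cup\mathcal B}(S\to T)$$

*provided that one of the following holds.*

*(a) $v\in S$.*

*(b) There is an $h\ge0$ with $(a-L)h\ge1-e^{-\lambda}$ such that, for every $W'\subseteq W$, the links of $\mathcal R$ with tail $v$ and a head in $W'$ have total hazard at least $h|W'|$.*

*(c) $(1-e^{-a})(1-e^{-\gamma b})\ge1-e^{-\lambda b}$ for all integers $0\le b\le|W|$.*

PROOF. See Appendix A. □

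Condition (b) is the source of the saving. A single slack $a-L$ pays for all the shortcuts from $u$ through $v$, and it does so using links that $v$ already has.

### 3.2 Exchanging All Bundles

Fix $G$ and a $(k,m)$-recommendation set $X$. In this subsection, each user $u$ may have its own hazard $\eta_u$, which applies to all arcs leaving $u$. We write $P_{G+X}$ for the resulting IC model.

For each $\{u,w\}\in X$, choose a set $F_{uw}=F_{wu}$ of exactly $m$ common neighbors. For each arc $(u,v)$ of $G$, put

$$W_{uv}=\{w:\{u,w\}\in X,\ v\in F_{uw}\},\qquad k_{uv}=|W_{uv}|\le k.$$

We associate two bundles with the arc.

- The *real bundle* $\mathcal A_{uv}$ has $u\to v$ with hazard $\eta_u$, and $u\to\{v,w\}$ with hazard $\eta_u/m$ for each $w\in W_{uv}$. Its total hazard is $L_{uv}=\eta_u(1+k_{uv}/m)$.
- The *surrogate bundle* $\mathcal B_{uv}(a)$ has $u\to v$ with hazard $a$, and $v\to w$ with hazard $\eta_u/m$ for each $w\in W_{uv}$. We call the latter links *deposits*.

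All links of a surrogate bundle lie along arcs of $G$. Since $F_{uw}=F_{wu}$, for every arc $(v,w)$ we have

$$|\{u:w\in W_{uv}\}|=k_{wv}\le k.\tag{2}$$

Thus an arc carries at most $k$ deposits, whatever the degrees of its endpoints.

LEMMA 2. *For each arc $(u,v)$ of $G$, let $\mathcal N_{uv}$ be either*

*(i) $\mathcal A_{uv}$, possibly with an additional link $u\to v$, or*

*(ii) $\mathcal B_{uv}(a_{uv})$ for some $a_{uv}\ge L_{uv}$.*

*Let $h_v\ge0$ be numbers such that, for every arc $(v,w)$, the links of $\mathcal N_{vw}$ with tail $v$ have total hazard at least $h_v$. Suppose that every bundle of type (ii) satisfies*

$$(a_{uv}-L_{uv})\,h_v\ge1-e^{-\eta_u/m}.\tag{3}$$

*Then $\mathcal N=\bigcup\mathcal N_{uv}$ satisfies $P_{G+X}(S\to T)\le P_{\mathcal N}(S\to T)$ for all $S$ and $T$.*

PROOF. See Appendix B. □

To exchange the bundle of $(u,v)$ using condition (b), the bundles of $v$ must still be in place. Because $G$ has cycles, a fixed order of exchanges cannot guarantee this. The proof instead makes the exchanges in the order in which the cascade reaches the users. Then either $v$ has not yet been treated and (b) applies, or $v$ already holds the content and (a) applies.

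## 4. BOUNDS ON THE EXCHANGE RATE

We return to a common sharing probability $p$, and set

$$\xi=\min\Big\{\sqrt{p_m},\ \frac1{m+k}\Big\}.$$

THEOREM 3. *Let $q=1-(1-p)^{1+2k/m}e^{-\xi}$. For every graph $G$, every $(k,m)$-recommendation set $X$, and all $S,T\subseteq V$,*

$$P_{G+X,p}(S\to T)\le P_{G,q}(S\to T).$$

*In particular, $Q(p,k,m)\le q$.*

PROOF. Let $a=\eta(1+k/m)+\xi$. Apply Lemma 2 with $\mathcal N_{uv}=\mathcal B_{uv}(a)$ and $h_v=a$ throughout. We have $a-L_{uv}\ge\xi$, and

$$\xi a\ge\max\{\xi^2,\ \xi(m+k)\eta/m\}\ge p_m$$

for either value of $\xi$. Hence (3) holds. By (2), the network $\mathcal N$ puts total hazard at most $a+k\eta/m$ on each arc of $G$, and this is the hazard of $q$. □

For $m=1$ we have $p_m=p$, so Theorems 1 and 3 give

$$\max\{\sqrt p,\ 1-(1-p)^{2k+1}\}\ \le\ Q(p,k,1)\ \le\ \sqrt p+1-(1-p)^{2k+1}.\tag{4}$$

For general $m$, the next theorem shows that Theorem 3 is tight even after the original hazard $\eta$ is subtracted.

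THEOREM 4. *For all $p$, $k$ and $m$,*

$$\frac15\Big(\frac{2k\eta}m+\xi\Big)\ \le\ \eta^*-\eta\ \le\ \frac{2k\eta}m+\xi.$$

*Moreover, $Q\sim\sqrt{p/m}$ if $p(m+k)^2/m\to0$, and $\eta^*-\eta\sim2k\eta/m$ if $k\eta(m+k)/m\to\infty$.*

PROOF. The upper bound is Theorem 3, and Theorem 1 gives $\eta^*-\eta\ge2k\eta/m$. For the lower bound it remains to show that $\eta^*-\eta\ge\xi/4$.

If $p>1/2$, then $2k\eta/m\ge1/m\ge\xi$. If $p\le1/2$, put $x=\frac34p_m$. By Theorem 1,

$$\eta^*-\eta\ge Q-p\ge\sqrt{p^2+x}-p\ge\frac{x}{2p+\sqrt x}\ge\frac13\min\Big\{\frac xp,\sqrt x\Big\}\ge\frac\xi4,$$

where the last step uses $p_m/p\ge1/m$.

In the first limit, $p\to0$ and $\eta(1+2k/m)=o(\sqrt{p/m})$. The claim follows from $(1-p^2)p/m\le Q^2$ and $Q\le\eta(1+2k/m)+\sqrt{\eta/m}$. In the second limit, $\xi\le1/(m+k)=o(k\eta/m)$. □

**The exact rate.** For $m=1$ and large $k$, the term $\xi$ can be removed altogether. If an edge $\{u,v\}$ does not serve most of the recommendations of both endpoints, then it already has the slack that (3) requires. The remaining edges form a matching. Each of them can borrow from the adjacent edges by means of condition (c) of Lemma 1.

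THEOREM 5. *If $k^2\eta\ge4$, and in particular if $k^2p\ge4$, then*

$$Q(p,k,1)=1-(1-p)^{2k+1}.$$

*For this value of $Q$, we have $P_{G+X,p}(S\to T)\le P_{G,Q}(S\to T)$ for every graph $G$, every $(k,1)$-recommendation set $X$, and all $S,T\subseteq V$.*

PROOF. See Appendix C. □

The hypothesis is necessary up to a constant. If $(2k+1)^2p<1$, then (4) gives $Q\ge\sqrt p>1-(1-p)^{2k+1}$.

## 5. DISCUSSION

### 5.1 The Lift of Common-Neighbor Recommendations

Under the IC model with FoF candidates, Theorem 3 bounds the optimum of the content maximization problem of [6]. The bound is the spread of the *unmodified* network at probability $q$, which can be estimated by simulation without any search over recommendation sets. Table 1 evaluates our bounds at the parameters of Example 1.

**Table 1: The exchange rate for $p=0.05$ and $k=10$.**

| Mutual friends | $Q(p,k,m)$ | Source |
|---|---|---|
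| $m=1$ | $1-0.95^{21}\approx0.659$ | Theorem 5 |
| $m=10$ | between 0.142 and 0.185 | Theorems 1 and 3 |
| $m=100$ | between 0.059 and 0.069 | Theorems 1 and 3 |

A small change in $p$ can have a large effect near an epidemic threshold. However, this can happen only for a small set of values of $p$.

COROLLARY 1. *We have $Q(p,k,m)-p\le(k+1)/m$. Furthermore, fix $G$ and a placement of content, and let $\Lambda(p)$ be the maximum of $f(G+X,p)/f(G,p)$ over all $(k,m)$-recommendation sets $X$. Then*

$$\int_0^1\ln\Lambda(p)\,dp\ \le\ \frac{(k+1)\ln n}{m}.$$

PROOF. Let $\epsilon=(k+1)/m$. By Theorem 4,

$$Q-p\le(1-p)(\eta^*-\eta)\le\frac{2k\eta e^{-\eta}+1}{m}\le\epsilon.$$

The function $\phi(x)=\ln f(G,\min\{x,1\})$ is nondecreasing, and $\phi(1)-\phi(0)\le\ln n$. Since $\ln\Lambda(p)\le\phi(p+\epsilon)-\phi(p)$, the integral is at most $\int_1^{1+\epsilon}\phi-\int_0^\epsilon\phi\le\epsilon\ln n$. □

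Ranking pairs by their number of mutual friends therefore selects the pairs for which the ceiling is lowest. This agrees with the negligible lift reported for that heuristic in [6], although those experiments evaluate spread with a path-based approximation to IC.

### 5.2 User-Dependent Sharing Probabilities

The model of [6] allows each user its own probability $p_u$. Our upper bound extends to this setting, and the increase required of a user depends only on that user's neighborhood.

COROLLARY 2. *Let $p_u<1$ have hazard $\eta_u$, and let $\hat\eta_u$ be the largest hazard among $u$ and its neighbors in $G$. For every $(k,m)$-recommendation set $X$, the spread in $G+X$ is at most the spread in $G$ with hazards*

$$\eta_u+\frac{k(\eta_u+\hat\eta_u)}m+\sqrt{\hat\eta_u/m}.$$

PROOF. Use surrogate bundles in Lemma 2, with $h_u=\sqrt{\hat\eta_u/m}$ and $a_{uv}=\eta_u(1+k/m)+h_u$. For adjacent $u$ and $v$ we have $h_uh_v\ge\eta_u/m$, so (3) holds. By (2), the deposits on an arc leaving $u$ total at most $k\hat\eta_u/m$. □

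### 5.3 Percolation Thresholds

The set reached from a single node has the law of that node's bond percolation cluster. Theorem 3 therefore limits how far recommendations can lower the percolation threshold $p_c$.

COROLLARY 3. *Let $G$ be infinite, connected and locally finite, and let $X$ be a $(k,1)$-recommendation set. Then*

$$p_c(G)\le\sqrt{p_c(G+X)}+(2k+1)\,p_c(G+X).$$

PROOF. Fix a node $s$ and measure distances from $s$ in $G$. Keep the ball of radius $r+1$ and the pairs of $X$ having an endpoint at distance less than $r$. All common neighbors of these pairs lie in the ball. Let $T$ consist of the nodes at distance at least $r$. The truncation does not change the probability of reaching $T$ in either graph.

Apply Theorem 3 and let $r\to\infty$. If $G+X$ percolates at $p$, then $G$ percolates at some $q\le\sqrt p+(2k+1)p$. Now let $p$ decrease to $p_c(G+X)$; the claim is trivial if that threshold is 1. □

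Thus $p_c(G+X)=\Omega(\min\{p_c(G)^2,\ p_c(G)/k\})$. Equation (1) gives only $\Omega(p_c(G)^2/k^2)$.

## 6. RELATED WORK

**Link recommendation for content spread:** The per-user budget and the candidate sets come from Chaoji et al. [6]. Swift et al. [17] add fairness constraints to their problem. D'Angelo et al. [8] add edges incident to the seeds, and Bhaskara et al. [5] add edges to improve worst-case connection probabilities. These papers study the selection of edges, whereas we bound the value of every feasible selection.

**Upper bounds on spread:** Lemonnier et al. [13] bound IC spread through a spectral radius, and Abbe et al. [1] through nonbacktracking walks. Their bounds concern a given network. By Theorem 3, such a bound for $G$ at probability $q$ holds for all the networks $G+X$ at probability $p$.

**Comparison theorems in percolation:** The closest earlier result is the bound (1). It is an instance of the standard argument showing that $p_c<1$ is preserved by rough isometries of bounded-degree graphs; see [4] and [15, Chapter 7]. Domination by product measures [14] is a related tool. For small $p$, our bound improves the hazard in (1) by a factor of order $\min\{k,p^{-1/2}\}$. Aizenman and Grimmett [2] treat the opposite direction, and show that essential local enhancements strictly lower the threshold of a lattice.

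The idea of exchanging the links of one node at a time, while conditioning on the rest, is due to McDiarmid [16] and Kuulasmaa [12]. Lemma 1 follows that pattern. The new ingredients are exchanges that move links to a different tail, the use of the cascade to order them, and the borrowing argument of Theorem 5.

**Weak ties and triadic closure:** Granovetter [10] argued that ties between users with overlapping circles contribute little to diffusion, and Bakshy et al. [3] found experimentally that weak ties account for most of the diffusion they measured. Corollary 1 is a worst-case statement in this spirit. Clustering and triadic closure have also been analyzed in particular random graph models [7, 9]. Our results need no model of the network.

## 7. CONCLUSION

We measured FoF recommendations by the increase in sharing probability that is needed to match them on every network. Under the IC model, two constructions determine this increase up to a constant factor: a shortcut and a widened bridge. When one mutual friend suffices and $k^2p\ge4$, the bridge gives the exact answer. More mutual friends lower the ceiling, while three-hop recommendations remove it.

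The exact rate remains open for $m=1$ with $k^2\eta<4$, and for $m\ge2$. We have also not treated the weighted assignment of [6], in which each new connection reduces a user's sharing probability.

## APPENDIX

## A. PROOF OF LEMMA 1

LEMMA: Under any one of conditions (a), (b) and (c), $P_{\mathcal R\cup\mathcal A}(S\to T)\le P_{\mathcal R\cup\mathcal B}(S\to T)$.

Reveal the states of all links of $\mathcal R$ whose tail is not $v$. We prove the inequality conditionally on these states. Using only revealed live links, let $U$ be the set of nodes reached from $S$, and let $Z\supseteq T$ be the set of nodes from which $T$ is reached. Every unrevealed link has tail $u$ or $v$.

Three cases are immediate.

1. If $U\cap Z\neq\emptyset$, then both conditional probabilities are 1.

2. If $U\cap Z=\emptyset$ and $u,v\notin U$, then both are 0.

3. Suppose that $v\in U$. Since $\gamma\ge\lambda$, we can couple the bundles so that $v\to w$ is live in $\mathcal B$ whenever $u\to\{v,w\}$ is live in $\mathcal A$. The set reached in $\mathcal R\cup\mathcal B$ then contains every head of every live link of $\mathcal A$. It therefore contains the set reached in $\mathcal R\cup\mathcal A$. This case covers condition (a).

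We may now assume that $u\in U$, $v\notin U$ and $U\cap Z=\emptyset$. Let $b=|W\cap Z|$. Let $Y$ be the event that $v\notin Z$ and no live link of $\mathcal R$ with tail $v$ has a head in $Z$. Write $y$ for its conditional probability. The event $Y$ is independent of both bundles.

**The network $\mathcal R\cup\mathcal B$.** Suppose that $u\to v$ is live. Then $T$ is reached if $Y$ fails, or if one of the $b$ links of $\mathcal B$ from $v$ into $W\cap Z$ is live. So $T$ is missed with probability at most

$$e^{-a}+(1-e^{-a})\,y\,e^{-\gamma b}.$$

**The network $\mathcal R\cup\mathcal A$.** If no link of $\mathcal A$ is live, then the reached set is $U$, and $T$ is missed. Also, suppose that $Y$ holds and that none of the $b$ links $u\to\{v,w\}$ with $w\in Z$ is live. Then no live link has its tail outside $Z$ and a head in $Z$. Since $S\cap Z=\emptyset$, the set $T$ is again missed. Using the second observation on $Y$ and the first on its complement, $T$ is missed with probability at least

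$$y\,e^{-\lambda b}+(1-y)\,e^{-L}.$$

It therefore suffices to prove that

$$y\,e^{-\lambda b}+(1-y)\,e^{-L}\ \ge\ e^{-a}+(1-e^{-a})\,y\,e^{-\gamma b}.\tag{5}$$

**Condition (c).** This condition says that $e^{-\lambda b}\ge e^{-a}+(1-e^{-a})e^{-\gamma b}$. Multiply it by $y$, and add $(1-y)e^{-L}\ge(1-y)e^{-a}$. The result is (5).

**Condition (b).** The right side of (5) is nonincreasing in $\gamma$, so we may take $\gamma=\lambda$. Then (5) is equivalent to

$$(1-y)(e^{a-L}-1)\ \ge\ y\,(1-e^{-\lambda b}).$$

Condition (b) with $W'=W\cap Z$ gives $y\le e^{-hb}$. Hence $1-y\ge y(e^{hb}-1)\ge yhb$, and so

$$(1-y)(e^{a-L}-1)\ \ge\ yb\,h(a-L)\ \ge\ yb\,(1-e^{-\lambda})\ \ge\ y\,(1-e^{-\lambda b}).\qquad\square$$

## B. PROOF OF LEMMA 2

LEMMA: If every bundle of type (ii) satisfies (3), then $P_{G+X}(S\to T)\le P_{\mathcal N}(S\to T)$.

For $D\subseteq V$, define

$$\mathcal A^D=\bigcup_{u\notin D}\ \bigcup_v\mathcal A_{uv},\qquad\mathcal N^D=\bigcup_{u\notin D}\ \bigcup_v\mathcal N_{uv},$$

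where $v$ ranges over the neighbors of $u$ in $G$. In $\mathcal A^\emptyset$, delete the head $v$ from every link $u\to\{v,w\}$ of every bundle $\mathcal A_{uv}$. Each new arc $(u,w)$ is then represented by $m$ parallel links of hazard $\eta_u/m$, so the result is the IC model on $G+X$. Hence

$$P_{G+X}(S\to T)\le P_{\mathcal A^\emptyset}(S\to T).$$

It now suffices to show that

$$P_{\mathcal A^D}(I\to T)\le P_{\mathcal N^D}(I\to T)\qquad\text{for all }D\subseteq I\subseteq V,\tag{6}$$

and to take $D=\emptyset$ and $I=S$. Here $I$ represents the informed users, and $D$ those who have already shared. We use induction on $|V\setminus D|$.

If $I=D$, then no link of $\mathcal A^D$ has its tail in $I$. The left side of (6) is the indicator that $I$ meets $T$, and (6) holds. This includes the base case $D=V$.

Otherwise, choose $u\in I\setminus D$. Put $D'=D\cup\{u\}$ and $\mathcal A_u=\bigcup_v\mathcal A_{uv}$. Let $O$ be the random set of heads of live links of $\mathcal A_u$. All links of $\mathcal A_u$ have tail $u\in I$, so the induction hypothesis gives

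$$P_{\mathcal A^D}(I\to T)=\mathbf E\big[P_{\mathcal A^{D'}}(I\cup O\to T)\big]\le\mathbf E\big[P_{\mathcal N^{D'}}(I\cup O\to T)\big]=P_{\mathcal N^{D'}\cup\mathcal A_u}(I\to T).$$

We can pass from $\mathcal N^D$ to $\mathcal N^{D'}\cup\mathcal A_u$ by replacing $\mathcal N_{uv}$ with $\mathcal A_{uv}$, one neighbor $v$ at a time. We claim that no replacement increases the probability of reaching $T$ from $I$.

For a bundle of type (i), the replacement at most deletes a link. For a bundle of type (ii), we apply Lemma 1 with source set $I$ and

$$W=W_{uv},\qquad a_0=\eta_u,\qquad\lambda=\gamma=\eta_u/m,\qquad a=a_{uv}.$$

- If $v\in I$, then condition (a) holds.

- If $v\notin I$, then $v\notin D'$, so every bundle $\mathcal N_{vw}$ is still present. Each $w\in W_{uv}$ is a neighbor of $v$. The links of $\mathcal N_{vw}$ with tail $v$ all have $w$ as a head, and their total hazard is at least $h_v$. These bundles are disjoint for different $w$. Together with (3), this gives condition (b) with $h=h_v$.

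This proves the claim, and hence (6). □

## C. PROOF OF THEOREM 5

THEOREM: If $k^2\eta\ge4$, then $Q(p,k,1)=1-(1-p)^{2k+1}$, and the corresponding comparison holds for all $S$ and $T$.

The lower bound is in Theorem 1. For the upper bound, let $H=(2k+1)\eta$ and $\delta=(\ln2)/k$. The hypothesis gives

$$\delta\le\frac{\ln2}4\,k\eta\le0.18\,k\eta.\tag{7}$$

We start from the network with a link of hazard $H$ on each arc of $G$. We transform it into a network satisfying Lemma 2, without increasing the probability of reaching $T$ from $S$.

**Heavy edges.** Call the edge $\{u,v\}$, and both of its arcs, *heavy* if $k_{uv}>k/2$ and $k_{vu}>k/2$. Call all other edges and arcs *light*. Since $m=1$, we have $\sum_vk_{uv}\le k$ for every $u$. Hence the heavy edges form a matching. Every light arc satisfies

$$k_{uv}+k_{vu}\le3k/2.\tag{8}$$

If $(u,v)$ is heavy and $w\in W_{uv}$, then $w\ne u$, so $(v,w)$ is light. Moreover, $(u,v)$ is the only heavy arc entering $v$.

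**Step 1: Exchanging the heavy arcs.** For each heavy arc $(u,v)$ and each $w\in W_{uv}$, split off a link of hazard $\gamma=\eta+\delta$ from the link $v\to w$. These links, together with the whole link $u\to v$, form a bundle $\mathcal B$ as in Lemma 1, with $a=H$ and $W=W_{uv}$. By the preceding paragraph, the bundles of different heavy arcs use different arcs of $G$.

Replace each such bundle by the bundle $\mathcal A$ with $\lambda=\eta$ and $a_0=H-k_{uv}\eta$, so that $L=a$. We check condition (c), which is trivial for $b=0$. For $b>0$, put $x=1-e^{-\gamma b}$. Then

$$1-e^{-\eta b}=1-(1-x)^{\eta/\gamma},$$

which is a convex function of $x$ that vanishes at 0. Hence the ratio $(1-e^{-\eta b})/(1-e^{-\gamma b})$ is nondecreasing in $b$, and it suffices to check $b=k$. With $z=e^{-k\eta}$, we have $e^{-H}\le z^2$ and $e^{-\gamma k}=z/2$. Therefore

$$(1-e^{-H})(1-e^{-\gamma k})\ \ge\ (1-z)(1+z)(1-z/2)\ \ge\ 1-z,$$

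because $(1+z)(1-z/2)=1+z(1-z)/2\ge1$. By Lemma 1, no replacement increases the probability of reaching $T$.

**Step 2: Regrouping the links.** For each light arc $(u,v)$ and each $w\in W_{uv}$, split off a deposit of hazard $\eta$ from the ordinary link $v\to w$.

By (2), the splittings in the two steps remove hazard $k_{wv}\eta$ from the link $v\to w$, plus possibly one further $\delta$. The further $\delta$ is removed only if $(v,w)$ is light. We can thus describe the remaining links as follows.

- On a heavy arc $(v,w)$, the remaining ordinary hazard is $H-k_{vw}\eta-k_{wv}\eta\ge\eta$. With the two-headed links from Step 1, it forms a bundle $\mathcal N_{vw}$ of type (i). The total hazard of this bundle is $H-k_{wv}\eta\ge k\eta$.

- On a light arc $(v,w)$, the remaining hazard is $a_{vw}\ge H-k_{wv}\eta-\delta\ge k\eta-\delta$. With the deposits split off for $(v,w)$, it forms the bundle $\mathcal N_{vw}=\mathcal B_{vw}(a_{vw})$ of type (ii). By (8),
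$$a_{vw}-L_{vw}\ \ge\ (2k-k_{vw}-k_{wv})\eta-\delta\ \ge\ k\eta/2-\delta.$$

In particular, all the splittings are feasible, and the resulting network is $\mathcal N=\bigcup\mathcal N_{vw}$. We may take $h_v=k\eta-\delta$ for every $v$. By (7) and the hypothesis,

$$(k\eta/2-\delta)(k\eta-\delta)\ \ge\ 0.32\cdot0.82\,k^2\eta^2\ \ge\ \frac{k^2\eta^2}4\ \ge\ \eta\ \ge\ 1-e^{-\eta}.$$

Thus (3) holds. Lemma 2 and Step 1 now give

$$P_{G+X,p}(S\to T)\ \le\ P_{\mathcal N}(S\to T)\ \le\ P_{G,\,1-e^{-H}}(S\to T),$$

and $1-e^{-H}=1-(1-p)^{2k+1}$. □
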